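# Doubly Exponential Limits of Data-Based LQR Design from One Noise-Free Trajectory of a Nonlinear System near Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a linear quadratic regulator (LQR) is designed from data of a nonlinear system, the neglected nonlinearity biases the gain. This paper determines how fast this bias can be removed. We consider an unknown smooth discrete-time system with $n$ states and $m\le n$ inputs. It starts close to a known equilibrium and is measured exactly along one bounded trajectory. For almost every linearization, the worst-case number of samples that deterministic methods need to find its LQR gain within $\varepsilon$ is
$$\Theta\Big(\frac{n}{\log(m+1)}\,\log\log\frac1\varepsilon\Big)\qquad(\varepsilon\to0),$$
with absolute constants. The upper bound is attained by off-policy Q-learning on $n+m$ recent samples, combined with deadbeat steering. The lower bound covers every input design and every estimator, direct or indirect, even if the nonlinearity is known to be a small entire function. If only a quadratic bound on the nonlinearity is known, the leading constant tends to one as $m\to\infty$, and it is found exactly for fully actuated systems with a known input map.

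## I. Introduction

Linear controllers are usually designed for systems that are only approximately linear. When the design is based on data, the neglected terms enter every sample, so even perfect sensors produce a biased controller. It is therefore important to know how much data is needed to overcome this bias, and whether the choice of design method matters.

For exactly linear systems, the amount of data is understood. A persistently exciting (PE) trajectory determines the system [2]. Apart from degenerate cases, data determine the LQR gain only if they determine the system [3], and an online experiment achieves this with $n+m$ transitions [4]. Lopez, Alsalti and Müller [1] compute the gain from $n+m$ transitions by an off-policy Q-learning algorithm.

Less is known when the data come from a nonlinear system. Direct and indirect methods have been compared under model mismatch in [5], [6]. In [1], Q-learning is more accurate than least-squares identification in simulations with a quadratic nonlinearity. A theory of this bias error and a sample complexity analysis are both left there for future work. Existing designs reduce the bias by using small experiments [7], a moving data window [8], or many experiments with freely chosen initial states [9]. The limits of feedback for unknown nonlinear systems in [10] concern stabilizability, not accuracy.

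A related question has been studied for nonlinear equations. Wolfe's secant method [11] in $d$ variables has order $\mu_d$, the root larger than one of
$$\mu^{d+1}=\mu^d+1,\tag{1}$$
provided its points remain in general position [12]. For scalar analytic equations, no method with one function value per step has order above two [14]. The maximal-order results for systems in [15] concern stationary iterations. These results do not settle the control problem, because a controller cannot choose the states at which it evaluates the dynamics.

The contributions of this paper are as follows. All of them are local and assume exact measurements. Let $\nu$ be the controllability index of the linearization.

First, we design an experiment under which the Q-learning iteration of [1] multiplies the number of correct digits of the gain by $\mu_m$ every $\nu+1$ samples. The design borrows the cyclic updating of secant methods [13].

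Second, we show that under a quadratic bound on the nonlinearity, no deterministic method can sustain a factor of $m+2$ every $n+\nu$ samples.

Third, we prove a lower bound of the same order for entire nonlinearities. For almost every linearization, polynomial, kernel or other nonlinear identification therefore saves at most a constant factor of the samples in the worst case.

The two lower bounds are the main results. To our knowledge, no such bounds were previously available.

Section II states the problem. Sections III and IV present and analyze the algorithm. Sections V and VI prove the lower bounds, Section VII compares all bounds, and Section VIII concludes.

## II. Notation and Preliminaries

### A. Notation

Norms are Euclidean or spectral, logarithms are natural, and $\eta=n+m$. We write $z_k=[x_k^\top\ u_k^\top]^\top$. The square root of the Gram determinant of $x_1,\dots,x_s$ is $\operatorname{vol}(x_1,\dots,x_s)$. Positive constants $c,C$ may change from line to line. They may depend on the fixed problem data, but not on time, the sample size or the learner.

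### B. Results for linear systems

Fix a controllable pair $S_0=[A_0\ B_0]$ with $\operatorname{rank}B_0=m$. Let $n_0=0$ and $n_l=\operatorname{rank}[B_0\ \cdots\ A_0^{l-1}B_0]$. The controllability index $\nu$ is the least $l$ with $n_l=n$. For almost every $S_0$, $\nu=\lceil n/m\rceil$.

By the Brunovský form [16], there are positive integers $\nu_1,\dots,\nu_m$ with sum $n$ and maximum $\nu$, a matrix $F$, and invertible matrices $T,G$ with the following property. Along every trajectory of $x_{k+1}=S_0z_k$, the signal $y_k=Fx_k+Gu_k$ satisfies
$$Tx_k=\big(y^a_{k-j}:\ 1\le a\le m,\ 1\le j\le\nu_a\big).\tag{2}$$
The values at negative times are defined by $x_0$. We order the entries of (2) so that their delays satisfy $j_1\le\dots\le j_n$. Then $j_i=l$ for $n_{l-1}<i\le n_l$, and in particular $j_i\ge i/m$.

We also use Willems' lemma [2]. If the input of a controllable linear system is PE of order $n+1$, meaning that its Hankel matrix of depth $n+1$ has full row rank, then the samples $z_k$ span $\mathbb R^\eta$ for every initial state.

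Fix weights $Q,R\succ0$, and let $K^*(S)$ be the LQR gain of $S=[A\ B]$. This map is real analytic on controllable pairs [18].

Let the columns of an invertible matrix $Z$ be $\eta$ samples, and let $X$ contain their successor states. One Q-learning iteration of [1] solves
$$Z^\top\Theta Z=Z^\top\operatorname{diag}(Q,R)Z+Y^\top\Theta Y,\qquad Y=\begin{bmatrix}I\\-K\end{bmatrix}X,\tag{3}$$
and returns $K^+=\Theta_{uu}^{-1}\Theta_{ux}$. This is Hewer's iteration [17] for the pair $\hat S=XZ^{-1}$. The update is smooth in $(K,\hat S)$ and depends on $K$ only through the value matrix, whose derivative vanishes at the optimal gain. Hence, near $(K^*(S),S)$,
$$\|K^+-K^*(S)\|\le C\big(\|K-K^*(S)\|^2+\|\hat S-S\|\big).\tag{4}$$

### C. Problem formulation

Consider the system
$$x_{k+1}=Sz_k+g(z_k),\qquad\|S-S_0\|\le\delta,\qquad\|x_0\|\le r<1,\tag{5}$$
where $S$ and $g$ are unknown and $\delta,r>0$. We take $\delta$ small enough that all these pairs are controllable. For a fixed $L>0$, we study two classes of systems.

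- In $\mathcal F$, $g$ is smooth and $\|g(z)\|\le L\|z\|^2$ for $\|z\|\le1$.
- In $\mathcal A$, $g$ is entire, $g(0)=0$, $Dg(0)=0$, and $\|g\|\le L$ on the complex ball of radius two.

The Schwarz lemma gives $\mathcal A\subset\mathcal F$.

**Definition 1.** A *learner* with $N$ samples chooses each input as a deterministic measurable function of the states observed so far. The experiment ends at time $\tau$, which is $N$ or the first time at which $\|x_k\|>1$, whichever is earlier. The learner then returns a gain $\hat K$ as a measurable function of the data.

The *sample complexity* $N_{\mathcal F}(\varepsilon)$ is the least $N$ for which some learner guarantees $\|\hat K-K^*(S)\|\le\varepsilon$ for all systems in $\mathcal F$ and all $\|x_0\|\le r$. We define $N_{\mathcal A}(\varepsilon)$ in the same way.

A learner may know $S_0,\delta,L,r$ and $N$, and its computational power is unrestricted.

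## III. Q-Learning on a Moving Window

### A. Algorithm design

A model error of size $e$ allows a deadbeat input to shrink the state by a factor of order $e$. Data of amplitude $\rho$, in turn, give a model error of order $\rho$. The algorithm exploits both effects at the same time.

For $S$ near $S_0$, the matrix $\mathcal C(S)=[A^\nu B\ \cdots\ AB\ \ B]$ has full row rank. For $v\in\mathbb R^{m(\nu+1)}$, define the input sequence
$$U(S,x,v)=v-\mathcal C(S)^\dagger\big(A^{\nu+1}x+\mathcal C(S)v\big).\tag{6}$$
It steers the linear system $S$ from $x$ to zero in $\nu+1$ steps. It is linear in $(x,v)$ and smooth in $S$.

The amplitudes of the experiment are
$$r_i=r\quad(-m\le i\le0),\qquad r_{i+1}=r_i\,r_{i-m}/\sqrt r\quad(i\ge0).\tag{7}$$
They are nonincreasing, and induction with (1) gives $r_i/\sqrt r\le r^{\mu_m^i/2}$.

To *select* data from a set of transitions, divide each transition by the amplitude of the experiment that produced it. Let $Z$ consist of $\eta$ scaled samples with largest $|\det Z|$, let $X$ contain their scaled successors, and set $\hat S=XZ^{-1}$.

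---

**Algorithm 1: Moving-Window Q-Learning**

1. Fix probing vectors $v_0,\dots,v_{m-1}$ and a finite input sequence $\bar u$ that is PE of order $n+1$.
2. Apply $r\bar u$ and select data from these transitions. Set $K=K^*(\hat S)$, computed as in [1].
3. From the current state $x$, apply $U(\hat S,x,0)$.
4. For the epochs $i=0,1,2,\dots$:
   - If $i\ge m$, select data from epochs $i-m,\dots,i-1$ and update $K$ by one iteration (3).
   - From the current state $x$, apply $U(\hat S,x,r_iv_{i\bmod m})$. The amplitude of this epoch is $r_i$.

---

The algorithm uses $n,m,\nu$ and $r$, but neither $S_0$ nor $L$. If $n=m\nu$, the selected data are simply the last $n+m$ transitions.

### B. Basic results

Let $Z(S,v)$ contain the $\nu+1$ samples of the linear system $S$ started at zero under $U(S,0,v)$. The probing vectors are *admissible* if $[Z(S_0,v_0)\ \cdots\ Z(S_0,v_{m-1})]$ has rank $\eta$.

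**Lemma 1.** *Almost every choice of probing vectors is admissible.*

*Proof.* The matrix is linear in the probing vectors, so one admissible choice suffices. For each $a$, take the input sequence that makes $y_0^a=1$ and all other values of $y$ zero. By (2), it returns the state to zero within $\nu+1$ steps, so (6) leaves it unchanged. In the coordinates $(Tx,y)$, the resulting samples include all $\eta$ unit vectors. ∎

**Lemma 2.** *Consider a fixed number of transitions of a system in $\mathcal F$, with $\|z_k\|\le1$ and amplitudes at most $\rho$. If the $\eta$ singular values of the matrix of scaled samples lie in a fixed interval $[c,C]$, then selection gives $\|\hat S-S\|\le C_1\rho$, with $C_1$ independent of $\rho$.*

*Proof.* By the Cauchy–Binet formula, $|\det Z|$ is bounded below, so $Z^{-1}$ is bounded. A column of $X-SZ$ has the form $g(z)/\rho'$, where $\|z\|\le C\rho'$ and $\rho'\le\rho$. Its norm is at most $LC^2\rho$. Finally, $\hat S-S=(X-SZ)Z^{-1}$. ∎

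## IV. Algorithm Analysis

**Theorem 1.** *Let the probing vectors be admissible, and let $\delta$ and $r$ be sufficiently small. For every system in $\mathcal F$ and every $\|x_0\|\le r$, Algorithm 1 is well defined and keeps $\|z_k\|\le1$. At every time $k$ after Step 2, its current gain satisfies*
$$\|z_k\|+\|K-K^*(S)\|\le C\exp\big(-c\,\mu_m^{k/(\nu+1)}\big).\tag{8}$$

*Proof.* In this proof, the constants in $O(\cdot)$ are independent of $r$. Choose $\delta$ so that $\mathcal C(S)$ and $[Z(S,v_0)\ \cdots\ Z(S,v_{m-1})]$ have full row rank whenever $\|S-S_0\|\le\delta$.

In Step 2, the scaled samples differ by $O(r)$ from those of the linear system with input $\bar u$ and initial state $x_0/r$. By Willems' lemma and compactness, Lemma 2 applies. Thus $\hat S-S=O(r)$ and $K-K^*(S)=O(r)$. Step 3 then ends in a state of size $O(r^2)$.

We show by induction that the initial state and the model used in epoch $i$ satisfy
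$$\|x\|\le r^{1/4}r_i,\qquad\|\hat S-S\|\le C_1r_{i-m}.\tag{9}$$
This holds for $i=0$. Under (9), all samples of the epoch are $O(r_i)$, and the scaled samples equal $Z(S,v_{i\bmod m})+O(r^{1/4})$.

The model $\hat S$ predicts the final state zero. The true final state therefore has size
$$O(r_{i-m}r_i+r_i^2)=O(\sqrt r\,r_{i+1}),$$
which is at most $r^{1/4}r_{i+1}$ for small $r$.

If $i+1<m$, the model is unchanged and $r_{i+1-m}=r$. Otherwise, the last $m$ epochs use each probing vector once. Their scaled samples are uniformly well conditioned for small $r$, and their largest amplitude is $r_{i+1-m}$. Lemma 2 completes the induction.

Let $e_i$ be the gain error in epoch $i$, and suppose that $e_{i-1}\le C_2r_{i-1-m}$, where $i\ge m$. From (7), $r_{i-1-m}^2\le\sqrt r\,r_{i-m}$. Hence (4) gives
$$e_i\le C(C_2^2\sqrt r+C_1)\,r_{i-m}\le C_2r_{i-m}$$
for large $C_2$ and small $r$. Time $k$ belongs to an epoch $i=k/(\nu+1)-O(1)$, so (8) follows from the bound below (7). ∎

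## V. A Lower Bound for All Learners

We now draw the system at random. Each new state then contains an unpredictable component. This component prevents the recent states from being nearly linearly dependent, which in turn limits how well they could have been predicted.

Throughout Sections V and VI, a learner with $N$ samples is fixed, and $E$ denotes any quantity of the form $CN\log(N+1)$.

### A. Two random systems

Let $\bar B=B_0G^{-1}$, and consider
$$x_{k+1}=A_0x_k+B_0u_k+\bar B\gamma_k.\tag{10}$$
Then (2) holds with $y_k=Fx_k+Gu_k+\gamma_k$. Fix a small $\beta\in(0,1/2]$. The entries of $Tx_0$ are independent $\mathcal N(0,\beta^2)$ variables. The vectors $\zeta$ below are standard Gaussian in $\mathbb R^m$, and all these random quantities are independent.

*Model I.* Let $\Gamma\in\mathbb R^{m\times n}$ have independent $\mathcal N(0,\beta^2)$ entries, and set
$$\gamma_k=\Gamma x_k+\beta\sigma_k\zeta_k,\qquad\sigma_k=\|x_k\|^2/N.$$

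*Model II.* Using multi-indices, set
$$\gamma_k=\gamma(x_k),\qquad\gamma(x)=\beta\sum_{|\alpha|\ge1}\zeta_\alpha\frac{x^\alpha}{\sqrt{\alpha!}},\qquad\Gamma=D\gamma(0).$$

In both models, $\Gamma$ has the same distribution, and the linear part is $S(\Gamma)=[A_0+\bar B\Gamma\ \ B_0]$.

Each $x_k$ is a function of earlier observations. Gaussian conditioning may therefore be performed as if the states were fixed points, a standard device in information-based complexity [19]. Given the past, $y_k$ is Gaussian with a covariance $w_k^2I$, where $w_k\le1$. Define
$$d_k=\log(1/w_k),\qquad D_k=\sum_{0\le l<k}d_l,$$
with $d_k=0$ for $k<0$ and $D_k=0$ for $k\le0$.

In Model I, each row of $\Gamma$ has conditional covariance $\beta^2W_k^{-1}$, where
$$W_k=I+\sum_{l<k}\frac{x_lx_l^\top}{\sigma_l^2},\qquad w_k^2=\beta^2\big(\sigma_k^2+x_k^\top W_k^{-1}x_k\big)=\beta^2\sigma_k^2\frac{\det W_{k+1}}{\det W_k}.\tag{11}$$

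In Model II, take a polynomial $p=\sum p_\alpha x^\alpha$ of degree at most $N+1$ with $p(0)=0$, and write $|p|_1=\sum|p_\alpha|$. The first component of $\sum p_\alpha\sqrt{\alpha!}\,\zeta_\alpha$ has covariance $\beta p(x)$ with the first component of $\gamma(x)$. Its standard deviation is at most $\sqrt{(N+1)!}\,|p|_1$. If $p$ vanishes at $x_0,\dots,x_{k-1}$, this variable is uncorrelated with the values of $\gamma$ at those points. The Cauchy–Schwarz inequality then gives
$$w_k\ge e^{-E}\,|p(x_k)|/|p|_1.\tag{12}$$
This is a deterministic statement about the points, so $p$ may also depend on later states.

Almost surely, the states are distinct and nonzero, and $w_k>0$. Indeed, $w_{k-1}>0$ gives one coordinate of $Tx_k$ a conditional density, and then (11) or (12) gives $w_k>0$.

For small $\beta$, independent of $N$, the following holds with probability at least $0.9$:

**(P)** *We have $\|x_0\|\le r$, and the trajectory is generated by a system with linear part $S(\Gamma)$ that belongs to $\mathcal F$ in Model I and to $\mathcal A$ in Model II.*

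For Model II, this follows because $\sum\|\zeta_\alpha\|\rho^{|\alpha|}/\sqrt{\alpha!}$ has finite mean for every $\rho$. For Model I, take
$$g(x)=\beta N^{-1}\|x\|^2\sum_{k<\tau}\chi_k(x)\bar B\zeta_k,$$
where the smooth functions $0\le\chi_k\le1$ have disjoint supports and $\chi_k(x_k)=1$. The mean of $\max_{k<N}\|\zeta_k\|/N$ is at most $\sqrt m$, so Markov's inequality applies. Since the learner is deterministic, this time-invariant system reproduces the trajectory.

### B. Basic results

The next lemma holds however the learner chooses its inputs.

**Lemma 3.** *In either model, the following holds with probability at least $0.9$. For all times $\tau\ge k_1>\dots>k_s\ge0$ and indices $1\le i_1<\dots<i_s\le n$,*
$$-\log\operatorname{vol}(x_{k_1},\dots,x_{k_s})\le\sum_{b=1}^sd_{k_b-j_{i_b}}+C\log(N+1).\tag{13}$$
*Moreover, $-\log\|x_k-x_l\|\le d_{k-1}+C\log(N+1)$ for $0\le l<k\le\tau$.*

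*Proof.* Take rows $i_1,\dots,i_s$ of $[Tx_{k_1}\ \cdots\ Tx_{k_s}]$. Let $M$ be their determinant, and let $M'$ be the minor without the first row and column, with $M'=1$ if $s=1$.

By (2), the upper-left entry is a component of $y_l$, where $l=k_1-j_{i_1}$. Every other entry is an earlier value of $y$ or a different component of $y_l$. Condition on the past and on these other components. Then $M$ is Gaussian with standard deviation $w_l|M'|$. For $l<0$, the same holds with $w_l$ replaced by $\beta$. Thus the event $\{l<\tau,\ |M|<\theta w_l|M'|\}$ has probability at most $\theta$.

There are at most $2^n(N+2)^n$ choices of times and indices. The same probability bound applies to the event that the first entries of $Tx_k$ and $Tx_l$ differ by less than $\theta w_{k-1}$. With $\theta=c(N+2)^{-n-1}$, the probability that any of these events occurs is at most $0.1$. Otherwise, induction on $s$ and $\operatorname{vol}\ge c|M|$ give the claims. ∎

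Notice that the times $k_b-j_{i_b}$ in (13) are distinct. The next lemma reduces both lower bounds to an estimate of $D_\tau$.

**Lemma 4.** *In either model, there is a realization that satisfies (P), the conclusions of Lemma 3, and*
$$\min_{k\le\tau}\|x_k\|\ge e^{-D_\tau-E},\qquad\|\hat K-K^*(S(\Gamma))\|\ge e^{-D_\tau-E}.$$

*Proof.* Taking $s=1$ and $i_1=1$ in (13) gives the first bound, and also
$$\prod_{k<\tau}\|x_k\|\ge e^{-D_\tau-E}.\tag{14}$$

Given all the data, $\Gamma$ is Gaussian with covariance at least $\omega^2I$, where $\omega=e^{-E}\prod_{k<\tau}\|x_k\|$. In Model I this follows from (11). In Model II, fix a unit vector $v$ and take
$$p(x)=v^\top x\prod_{k<\tau}\Big(1-\frac{x_k^\top x}{\|x_k\|^2}\Big).$$
This polynomial vanishes at the sampled states, has gradient $v$ at zero, and satisfies $|p|_1\le e^E\prod_{k<\tau}\|x_k\|^{-1}$. The argument for (12), applied to $\Gamma v$, gives the covariance bound.

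Now let $H=\bar B^\top$. The trace of $A_0+\bar B(\Gamma+sH)$ is unbounded in $s$, so no fixed gain stabilizes all these systems. The derivative of the analytic map $\Gamma\mapsto K^*(S(\Gamma))$ in direction $H$ is therefore not identically zero, and hence is nonzero almost everywhere. Choose a compact set $\mathcal K$, independent of $N$, on which it is nonzero and which contains $\Gamma$ with probability at least $0.9$. There are $c,s_0>0$ such that
$$\|K^*(S(\Gamma+sH))-K^*(S(\Gamma))\|\ge c|s|\qquad(\Gamma\in\mathcal K,\ |s|\le s_0).$$

Consider the points of $\mathcal K$ whose gain is within $\rho$ of $\hat K$. They meet each line of direction $H$ in a set of length at most $C\rho$, as is seen by covering the relevant part of the line by intervals of length $s_0$. Their conditional probability is thus at most $C\rho/\omega$.

Take $\rho=c\omega$ so that this probability is at most $0.1$. The four exceptional events have total probability at most $0.4$, and (14) completes the proof. ∎

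### C. The bound for quadratically bounded nonlinearities

Let $\mathcal G=\{n_{l-1}+l:\ 1\le l\le\nu\}$, and let $\lambda_+>1$ be the unique solution of
$$(\lambda-1)\sum_{b\in\mathcal G}\lambda^{n+\nu-b}=1.\tag{15}$$

**Theorem 2.** *For every $\lambda>\lambda_+$ there is a constant $C$ with the following property. For every $N$ and every learner, there are a system in $\mathcal F$ and an initial state $\|x_0\|\le r$ for which*
$$\|\hat K-K^*(S)\|\ge e^{-C\lambda^N},\qquad\min_{k\le\tau}\|x_k\|\ge e^{-C\lambda^N}.\tag{16}$$
*This system has $B=B_0$, and its nonlinearity does not depend on $u$. Moreover, $\lambda_+^{n+\nu}<m+2$.*

*Proof.* Use Model I and the realization of Lemma 4. For $n\le k\le\tau$, multiply the identities (11) and keep only the last $n$ terms of $W_k$. This gives
$$\prod_{l<k}w_l=\beta^k\sqrt{\det W_k}\prod_{l<k}\sigma_l\ \ge\ \beta^k\operatorname{vol}(x_{k-1},\dots,x_{k-n})\prod_{l<k-n}\sigma_l.$$
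Apply (13) to the volume with $i_b=b$, and to each $\|x_l\|$ with $i_1=n$. We obtain
$$D_k\le\sum_{i=1}^nd_{k-i-j_i}+2D_{k-n-\nu}+E.$$
The numbers $i+j_i$ are distinct, and their complement in $\{1,\dots,n+\nu\}$ is $\mathcal G$. Cancelling common terms yields
$$\sum_{b\in\mathcal G}d_{k-b}\le\sum_{b>n+\nu}d_{k-b}+E.\tag{17}$$
For $k<n$, the bound $\det W_k\ge1$ gives $D_k\le2D_{k-1}+E$, and hence $D_k\le E$ after enlarging the constant. Thus (17) holds for all $1\le k\le\tau$.

Fix $\kappa\in(\lambda_+,\lambda)$, and let $V_k=\sum_{l\le k}\kappa^{-l}d_l$. This sequence is nondecreasing. Multiplying (17) by $\kappa^{-k}$ and summing gives
$$\sum_{b\in\mathcal G}\kappa^{-b}V_{\tau-b}\le\frac{\kappa^{-n-\nu}}{\kappa-1}V_{\tau-n-\nu}+E.\tag{18}$$
By (15), the coefficients on the left have a larger sum than the coefficient on the right. Monotonicity implies $V_{\tau-n-\nu}\le E$. Since $1\in\mathcal G$, substitution in (18) gives $V_{\tau-1}\le E$. Therefore $D_\tau\le E\kappa^N\le C\lambda^N$, and Lemma 4 proves (16).

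Finally, consecutive elements of $\mathcal G\cup\{n+\nu+1\}$ differ by at least $2$ and at most $m+1$. Hence
$$\lambda_+^{n+\nu}-1=(\lambda_+-1)\sum_{b=1}^{n+\nu}\lambda_+^{n+\nu-b}<m+1.\qquad∎$$

## VI. A Lower Bound for Analytic Systems

The systems in Theorem 2 may have large derivatives, so that theorem does not exclude a large advantage for learners that identify the nonlinearity. We now exclude it. Let $q=\max\{1,\lfloor n/8\rfloor\}$.

The proof constructs polynomials that vanish at the old states but are not too small at the recent ones. Using one factor for each old state would lose a factor of order $\log n$ in the sample complexity. The next lemma treats $q$ old states with one factor.

**Lemma 5.** *Let $3q\le n$. Consider $3q$ vectors in the unit ball with volume $v>0$, and any set $\mathcal X\subset\mathbb R^n$ of at most $q$ points. There is an affine function $\phi$ that vanishes at $q$ of the vectors and satisfies $|\phi|\ge1$ on $\mathcal X$ and $|\phi|_1\le Cv^{-1/q}$.*

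*Proof.* Apply Gram–Schmidt orthogonalization, always choosing the vector with the largest residual. The residual norms satisfy $1\ge\rho_1\ge\dots\ge\rho_{3q}$ and have product $v$. Hence $\rho_{2q}\ge v^{1/q}$.

The first $2q$ vectors form a matrix $O\operatorname{diag}(\rho_1,\dots,\rho_{2q})\,U$. Here $O$ has orthonormal columns, and $U$ is unit upper triangular with entries of modulus at most one. These vectors therefore have dual linear functions $\phi_1,\dots,\phi_{2q}$ of norm at most $Cv^{-1/q}$.

Set $\phi_0=1-\sum_{i\ge1}\phi_i$, which vanishes at all $2q$ vectors. For each $x\in\mathcal X$, pick an index $i\ge0$ with $|\phi_i(x)|\ge1/(2q+1)$. At most $q$ indices are picked, so every linear combination of the picked functions vanishes at $q$ or more of the vectors.

Choose its coefficients independently and uniformly in $[-1,1]$. At a given $x\in\mathcal X$, its modulus is below $1/(2q(2q+1))$ with probability at most $1/(2q)$. Some choice avoids this on all of $\mathcal X$, and rescaling gives $\phi$. ∎

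**Theorem 3.** *Let $\lambda=(m+3)^{1/q}$. There is a constant $C$ such that, for every $N$ and every learner, (16) holds for some system in $\mathcal A$ and some $\|x_0\|\le r$.*

*Proof.* Use Model II and the realization of Lemma 4. It suffices to show that $D_\tau\le C\lambda^N$.

Suppose first that $n\ge8$. Fix $1\le M\le\tau$, and put $k=\max\{M-q,0\}$ and $\mathcal X=\{x_k,\dots,x_{M-1}\}$.

*Old states.* Insert $x_0,\dots,x_{k-1}$ into a buffer in this order. Whenever the buffer contains $3q$ states, apply Lemma 5 and remove $q$ states at which the resulting function vanishes. Let $\Phi$ be the product of all these functions, and let $\mathcal Y$ be the final buffer.

Removals occur $q$ steps apart. Number them backward by $i=0,1,\dots$, so that removal $i$ involves only times before $k-iq$. By (13), its volume satisfies $-\log v\le D_{k-iq}+C\log(N+1)$. Since $|\cdot|_1$ is submultiplicative,
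$$|\Phi|\ge1\text{ on }\mathcal X,\qquad\log|\Phi|_1\le\frac1q\sum_{i\ge0}D_{k-iq}+E.\tag{19}$$

*Recent states.* For $k\le l<M$, let $h_l$ be the distance of $x_l$ from the linear span of $\mathcal Y\cup\{x_k,\dots,x_{l-1}\}$. Let $e_l$ be a unit vector orthogonal to this span with $e_l^\top x_l=h_l$. The polynomial $(e_l^\top x)\Phi(x)$ vanishes at zero and at all states before $x_l$. By (12) and (19),
$$D_M-D_k\le-\log\prod_{l=k}^{M-1}h_l+\sum_{i\ge0}D_{k-iq}+E.\tag{20}$$

The states lie in the unit ball, so
$$\prod_lh_l=\frac{\operatorname{vol}(\mathcal Y\cup\mathcal X)}{\operatorname{vol}(\mathcal Y)}\ge\operatorname{vol}(\mathcal Y\cup\mathcal X).$$
This set has at most $4q\le n/2$ elements. Apply (13) to it, using the last indices $i_b$. Their delays are at least $t=\lceil4q/m\rceil$, so
$$-\log\operatorname{vol}(\mathcal Y\cup\mathcal X)\le D_{M-t}+E.$$
Substitution in (20) gives
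$$D_M\le D_{M-t}+2\sum_{i\ge1}D_{M-iq}+E.\tag{21}$$

*Growth rate.* Since $\lambda^{-t}\le e^{-4/m}\le m/(m+4)$,
$$\lambda^{-t}+2\sum_{i\ge1}\lambda^{-iq}\le\frac m{m+4}+\frac2{m+2}<1.$$
The left side remains below one when $\lambda$ is replaced by some $\kappa\in(1,\lambda)$. Induction in (21) then gives $D_\tau\le E\kappa^N\le C\lambda^N$.

Now let $n<8$, so that $\lambda\ge4$. For $k<\tau$, use one affine factor with unit gradient for each of the points $0,x_0,\dots,x_{k-1}$. Then (12) gives
$$d_k\le-\log\|x_k\|-\sum_{l<k}\log\|x_k-x_l\|+E.$$
To bound the sum, start by holding $x_0$. For $l=1,\dots,k-1$, compare the held state with $x_l$ and discard the one farther from $x_k$. Its distance from $x_k$ is at least half the separation of the two states. By Lemma 3, it contributes at most $d_{l-1}+C\log(N+1)$.

The last held state and the origin each contribute at most $d_{k-1}+C\log(N+1)$. Thus $D_{k+1}\le3D_k+E$, and $D_\tau\le E\,3^N\le C\lambda^N$. ∎

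**Remark 1.** Theorems 2 and 3 also bound the state from below. They therefore limit how fast any data-based controller can approach the equilibrium, whether or not it computes an LQR gain.

## VII. Efficiency Comparison with All Data-Based Methods

For a class $\mathcal P$, let $\underline s(\mathcal P)$ and $\overline s(\mathcal P)$ be the lower and upper limits of $N_{\mathcal P}(\varepsilon)/\log\log(1/\varepsilon)$ as $\varepsilon\to0$.

**Theorem 4.** *Let $S_0$ be controllable with $\operatorname{rank}B_0=m$, and let $\delta$ and $r$ be sufficiently small.*

*1) For every such $S_0$,*
$$\frac{n+\nu}{\log(m+2)}\le\underline s(\mathcal F)\le\overline s(\mathcal F)\le\frac{\nu+1}{\log\mu_m}.\tag{22}$$

*2) If $\nu=\lceil n/m\rceil$, then for both $\mathcal P=\mathcal F$ and $\mathcal P=\mathcal A$,*
$$\frac{n}{30\log(m+1)}\le\underline s(\mathcal P)\le\overline s(\mathcal P)\le\frac{6n}{\log(m+1)}.$$

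*3) For almost every $S_0$, both $\underline s(\mathcal F)$ and $\overline s(\mathcal F)$ equal $(1+o(1))\,n/\log m$ as $m\to\infty$, uniformly in $n\ge m$.*

*4) Let $B_0=I$, and let $\mathcal P\subset\mathcal F$ consist of the systems $x_{k+1}=Ax_k+g(x_k)+u_k$. Then $\underline s(\mathcal P)=\overline s(\mathcal P)=1/\log\mu_n$.*

*Proof.* Part 1 follows from Lemma 1 and Theorems 1 and 2.

For part 2, Theorem 3 gives the lower bound $q/\log(m+3)$, where $q\ge n/15$ and $\log(m+3)\le2\log(m+1)$. For the upper bound, put $\Lambda=\mu_m^m$, so that $\Lambda(\mu_m-1)=1$. Bernoulli's inequality gives $\Lambda(\Lambda-1)\ge m$, and thus $\Lambda^2\ge m+1$. The right side of (22) equals $m(\nu+1)/\log\Lambda$, and $m(\nu+1)\le3n$.

For part 3, the lower bound follows from (22). The inequalities $\log\mu_m\le\mu_m-1\le2\log\mu_m$ give $m/2\le\Lambda\log\Lambda\le m$. Hence $m\log\mu_m\sim\log m$.

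Run the experiment of Algorithm 1 with only the first $m'=\lceil m/\log m\rceil$ inputs. For almost every $S_0$, these inputs give the index $\lceil n/m'\rceil$. Once $r_i\le c\varepsilon$, repeat Step 2 with all inputs at amplitude $r_i$. This takes a number of samples independent of $\varepsilon$ and gives a gain error $O(r_i)$. Consequently,
$$\overline s(\mathcal F)\le\frac{n+2m'}{m'\log\mu_{m'}}=(1+o(1))\frac n{\log m}.$$

For part 4, we have $\nu=1$, and (15) gives $\lambda_+=\mu_n$. The systems of Theorem 2 belong to $\mathcal P$, which proves the lower bound.

For the upper bound, perform Step 2 and then apply $u=-\hat Ax+r_ie_i$ for $i=0,1,\dots$. Here $e_i$ cycles through the unit vectors, and $r_i$ is given by (7) with $m=n$. Let $x^{(i)}$ be the state that this input produces. Once $x^{(i)}$ with $i\ge n$ is observed, choose $\hat A$ to interpolate the transitions from $x^{(i-n)},\dots,x^{(i-1)}$, after subtracting the inputs.

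As in (9), induction gives $\hat A-A=O(r_{i-n})$ at $x^{(i)}$, and
$$x^{(i+1)}=r_{i+1}e_{i+1}+O(r_ir_{i-n})=r_{i+1}\big(e_{i+1}+O(\sqrt r)\big).$$
The gain $K^*([\hat A\ I])$ thus has error at most $C\exp(-c\mu_n^i)$ after $i+O(1)$ samples. ∎

Table I evaluates (22) for $n=m\nu$. The two bounds are close even for few inputs.

**Table I.** Samples per unit of $\log\log(1/\varepsilon)$ in the class $\mathcal F$.

| $m$ | Every learner needs at least | Algorithm 1 needs at most |
|---|---|---|
| 1 | $1.82\,n$ | $2.08\,(n+1)$ |
| 2 | $1.08\,n$ | $1.31\,(n+2)$ |
| 3 | $0.82\,n$ | $1.04\,(n+3)$ |
| 4 | $0.69\,n$ | $0.89\,(n+4)$ |

**Remark 2.** As noted in [1], iteration (3) converges to the LQR gain of the interpolated pair $\hat S$. Theorem 4 shows that, under its assumptions, such a design is optimal up to a constant factor when the experiment and the samples are chosen suitably. In this worst-case sense, neither direct nor indirect design has an inherent advantage against bias error.

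## VIII. Conclusion

Near an equilibrium, the bias of a data-based LQR gain can be made to decay doubly exponentially along one noise-free trajectory, and no deterministic method can guarantee a faster type of decay. For almost every linearization, the sample complexity is of order $n\log\log(1/\varepsilon)/\log(m+1)$. Q-learning on $n+m$ recent samples attains this order, and knowing that the nonlinearity is analytic does not improve it. The exact leading constant for general fixed $n$ and $m$, and the corresponding limits under measurement noise, remain open.
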